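# Tight Bounds on Discretized Agreement for Substitutable and Nearly Substitutable Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Aaronson's discretized protocol, two Bayesians take turns saying whether their expectation of a $[0,1]$-valued quantity is above, below, or within a threshold $\eta$ of the public expectation. Frongillo, Neyman and Waggoner state that, under their rectangle substitutes condition, the protocol reaches mean squared error $\epsilon$ in $O(\epsilon^{-3})$ messages. We determine the protocol's worst-case speed for squared distance and countable signal sets. For small $\epsilon$, $\eta\le\sqrt{\epsilon/2}$ and $\delta\in[0,1]$, the number of messages needed to $\epsilon$-agree under $\delta$-approximate rectangle substitutes is
$$\Theta\left(\log\frac1\epsilon+\frac{\sqrt{\delta/\epsilon}+\delta/\epsilon}{\sqrt{\epsilon+\eta}}\right).$$
The same formula holds for $\epsilon$-accuracy when $\delta+\eta^2\le\epsilon/8$. Exact substitutes thus make the protocol exponentially faster than was known, while a violation of order $\epsilon$ can make it polynomially slow. With no substitutes assumption, the threshold $\epsilon/4$ requires $\Theta(\epsilon^{-3/2})$ messages. This disproves the mean-square restatement of Aaronson's theorem given by Frongillo, Neyman and Waggoner.

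## 1. Introduction

Suppose that Alice and Bob are pricing a contract on next year's harvest. Alice has studied the soil and Bob the weather. A clerk posts the fair price given everything said so far, and the two experts take turns declaring their own estimate to be higher, lower, or about the same. How long does it take before they agree, and before their estimates reflect what they jointly know?

This procedure is the discretized protocol of Aaronson [Aar05], a quantitative counterpart to Aumann's theorem [Aum76]. Frongillo, Neyman and Waggoner [FNW21] identified a condition, *rectangle substitutes*, under which agreement forces accuracy. Their Corollary 3.4 states that the discretized protocol then reaches error $\epsilon$ in $O(\epsilon^{-3})$ messages. They also observe that a different protocol, which exchanges rounded numbers, needs only $O(\log(1/\epsilon))$ bits. Finally, they show that violating the condition by $\delta$ costs only $\delta$ in accuracy.

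Two questions remain. Is the discretized protocol really exponentially slower than exchanging numbers? And is its speed, like its accuracy, robust to small violations of substitutes? We show that the answer to both is no.

### 1.1. Overview of approach and results

Throughout, signal sets are countable, error is measured by squared distance, and implied constants are absolute. Let $P_\eta$ be the discretized protocol with threshold $\eta$, and put
$$B(\epsilon,\delta,\eta):=\log\frac1\epsilon+\frac{\sqrt{\delta/\epsilon}+\delta/\epsilon}{\sqrt{\epsilon+\eta}}.$$

**Theorem 1.1.** *There is an $\epsilon_0>0$ such that the following holds for $0<\epsilon\le\epsilon_0$, $0\le\delta\le1$ and $0\le\eta\le\sqrt{\epsilon/2}$. In the worst case over information structures satisfying $\delta$-approximate rectangle substitutes:*

1. *Alice and Bob first $\epsilon$-agree after $\Theta(B(\epsilon,\delta,\eta))$ messages of $P_\eta$.*
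2. *If $\delta+\eta^2\le\epsilon/8$, they are first both $\epsilon$-accurate after $\Theta(B(\epsilon,\delta,\eta))$ messages.*

Two thresholds appear in [FNW21]. Their Definition 2.3 uses $\epsilon/4$, and their protocol for Bregman divergences, specialized to squared distance, uses $\sqrt{\epsilon/2}$. For these thresholds the worst-case time to $\epsilon$-agree is as follows.

| Assumption | $\eta=\epsilon/4$ | $\eta=\sqrt{\epsilon/2}$ |
|---|---|---|
| Exact substitutes ($\delta=0$) | $\Theta(\log(1/\epsilon))$ | $\Theta(\log(1/\epsilon))$ |
| Small violation ($\delta=\epsilon/16$) | $\Theta(\epsilon^{-1/2})$ | $\Theta(\epsilon^{-1/4})$ |
| None ($\delta=1$) | $\Theta(\epsilon^{-3/2})$ | $\Theta(\epsilon^{-5/4})$ |

The first row says that **under exact substitutes, the discretized protocol converges exponentially fast.** The second says that **this speed is fragile.** In contrast, the argument for rounded numbers in [FNW21, Proposition B.1] loses only an additive $\delta$, so that protocol still needs just $O(\log(1/\epsilon))$ bits when $\delta=\epsilon/16$.

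The last row corrects a statement in the literature. Theorem 2.4 of [FNW21] restates Aaronson's theorem in mean-square form, asserting that $P_{\epsilon/4}$ reaches $\epsilon$-agreement within $1000/\epsilon$ messages. **This is false for small $\epsilon$, and no other threshold depending only on $\epsilon$ repairs it** (Corollary 3.4). Aaronson's own theorem, which bounds the probability of disagreement, is unaffected. So is the theorem of [FNW21] that agreement implies accuracy. For squared distance, the last row also replaces the $O(\epsilon^{-2})$ bound of their Theorem 4.11 with the tight one.

Our examples rest on one mechanism. Alice occasionally holds decisive good news, and then she says "high." But she nearly always says "high" anyway, because a mild piece of bad news has failed to arrive. The good news therefore stays hidden for a long time, while the mild news contributes little variance and barely violates substitutes. Chaining such examples and staggering their starting times gives all of the polynomial lower bounds.

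For the upper bound, we first show that rectangle substitutes, a condition on variances, implies a similar inequality for mean absolute deviations. A high/low message can make use of the latter. We then build a potential function that contracts at a constant rate unless the remaining violation of substitutes is large enough to hide rare news.

### 1.2. Related Work

Aaronson [Aar05, Theorem 6] proved that $P_{\alpha/4}$ brings the two expectations within $\alpha$ with probability $1-p$ in $O(1/(p\alpha^2))$ messages. Kong and Schoenebeck [KS23] give an $\tilde O(\epsilon^{-3})$ bound for an information-theoretic variant, and prove aggregation for conditionally independent signals. Collina et al. [Col+25] obtain aggregation from a weak-learning condition. Bedaywi et al. [BEHR26] compute other short protocols whenever a short useful protocol exists. We know of no earlier subpolynomial bound for $P_\eta$ under rectangle substitutes, and no earlier lower bound in terms of $\delta$.

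When Bob knows nothing and $\eta=0$, the public expectation is essentially the mean-splitting martingale of Simons [Sim70]. Its exponential convergence is known [ZRW24, ZL25]. In that case Alice's expectation never moves, whereas ours may change after every message from Bob.

Several ingredients have earlier sources. Our basic block adds weights and a rare state to the interlocking partitions of Geanakoplos and Polemarchakis [GP82]. Hiding later stages behind products of signs follows Aaronson's slow example for the standard protocol, and the logarithmic lower bound is his counting argument [Aar05, Theorem 7 and Proposition 3]. Our passage from second to first moments is in the spirit of Burkholder and Gundy's extrapolation method [BG70].

## 2. Preliminaries

We write $f\lesssim g$ if $f\le Cg$ for an absolute constant $C$, and $f\asymp g$ if also $g\lesssim f$. We abbreviate $\mathbb E[X\mathbf 1_E]$ to $\mathbb E[X;E]$.

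### 2.1. Information Structures and Protocols

An *information structure* is a joint distribution of Alice's signal $\sigma\in\mathcal S$, Bob's signal $\tau\in\mathcal T$, and a value $Y\in[0,1]$. The *truth* is $m:=\mathbb E[Y\mid\sigma,\tau]$.

Time $t$ is the moment after $t$ messages. Alice speaks at even times and Bob at odd times. The transcript confines $(\sigma,\tau)$ to a rectangle, and $\mathbb E_t$ denotes expectation given the transcript. The expectations of Alice, Bob and the observer Charlie are
$$a_t:=\mathbb E_t[m\mid\sigma],\qquad b_t:=\mathbb E_t[m\mid\tau],\qquad c_t:=\mathbb E_t[m].$$

**Definition 2.1.** In the protocol $P_\eta$, a speaker with expectation $z$ says "high" if $z>c_t+\eta$, "low" if $z<c_t-\eta$, and "medium" otherwise.

For $\eta>0$, nothing below changes if the two inequalities are made weak. We let the protocol run forever and ask when its goal is first met. That time depends only on the information structure, so the experts can compute it in advance.

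### 2.2. Agreement and Accuracy

Let $\Delta_t:=\frac14\mathbb E(a_t-b_t)^2$. Following [FNW21], the experts *$\epsilon$-agree* at time $t$ if $\Delta_t\le\epsilon$. Alice is *$\epsilon$-accurate* if $\mathbb E(m-a_t)^2\le\epsilon$, and similarly for Bob. Define
$$v_t:=\mathbb E_t(m-c_t)^2,\qquad V_t:=\mathbb E v_t,\qquad D_t:=\mathbb E_t|m-c_t|.$$
Then $v_t\le D_t\le\sqrt{v_t}$, the process $v_t$ is a supermartingale, and each expert's error is at most $V_t$. Both $2a_t-m-c_t$ and $2b_t-m-c_t$ have second moment $V_t$, so the triangle inequality gives
$$\Delta_t\le V_t/4.\tag{1}$$

### 2.3. Informational Substitutes

For a rectangle $R=S\times T$, let $a_R,b_R,c_R$ be the three expectations in the structure conditioned on $R$. The *deficit* of $R$ is
$$\mathbb E[(m-b_R)^2-(a_R-c_R)^2;R]=\mathbb P[R]\,\big(\operatorname{Var}(m\mid R)-\operatorname{Var}(a_R\mid R)-\operatorname{Var}(b_R\mid R)\big).$$
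The second form is symmetric in Alice and Bob. Null rectangles have deficit zero.

**Definition 2.2** ([FNW21]). A structure satisfies *$\delta$-approximate rectangle substitutes* if, in every partition of $\mathcal S\times\mathcal T$ into rectangles, the deficits sum to at most $\delta$. *Rectangle substitutes* is the case $\delta=0$.

We use three simple consequences.

- Singletons have deficit zero, so every individual rectangle has deficit at most $\delta$.
- The deficit of $R$ is at most $\mathbb E[(m-a_R)^2;R]\le\mathbb E[(m-a_0)^2;R]$. So the condition always holds with $\delta$ equal to *Alice's initial error* $\mathbb E(m-a_0)^2$. In particular, $\delta=1$ is no restriction.
- Let $\delta_t$ be the least valid $\delta$ for the structure conditioned on the transcript. Partitions of the rectangles at time $t+1$ combine into a partition of the rectangle at time $t$. Hence $\delta_t$ is a nonnegative supermartingale, with $\delta_0\le\delta$.

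## 3. Lower Bounds

### 3.1. Slow Agreement Near Rectangle Substitutes

To treat agreement and accuracy together, let $\Gamma_t:=\min\{\Delta_t,\mathbb E(m-b_t)^2\}$.

**Theorem 3.1.** *There is an absolute $\kappa>0$ such that, for all sufficiently small $\epsilon$, all $\delta\in[0,1]$ and all $0\le\eta\le2\sqrt\epsilon$, some structure satisfying $\delta$-approximate rectangle substitutes has $\Gamma_t\ge2\epsilon$ under $P_\eta$ for every $t\le\kappa B(\epsilon,\delta,\eta)$.*

This gives both lower bounds of Theorem 1.1. The main work is in the following lemma.

**Lemma 3.2.** *Let $0\le\eta<\gamma$ and $d\ge40\gamma$, and let $n\ge1$ be an integer with $n(d^2+\gamma)\le10^{-3}$. Put $T_0:=nd/(40\gamma)$.*

1. *There is a structure with Alice's initial error at most $nd^2+(n-1)\gamma/4$ on which $P_\eta$ has $\Gamma_t\ge\gamma/128$ for all $t\le T_0$.*
2. *If $T\ge T_0\ge10$, there is a structure on which $P_\eta$ has $\Gamma_t\ge\gamma T_0/(2^{11}T)$ for all $T_0<t\le T$.*

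*In both structures $b_0$ is constant.*

We also need to run these examples with small probability. This takes some care, because Charlie must learn which example is being run.

**Lemma 3.3.** *Let $\eta<1/8$ and $\pi\in(0,1]$. For $i=0,1$, take a structure with constant $b_0$, with Alice's initial error $e^i$, and with values $\Gamma^i_t$ under $P_{4\eta}$. Then some structure has Alice's initial error $\frac\pi{32}(e^0+e^1)$ and, under $P_\eta$,*
$$\Gamma_t\ge\frac\pi{32}\left(\Gamma^0_{t'}+\Gamma^1_{t'}\right),\qquad t':=\max(t-2,0).$$

*Proof.* Both experts see a label, which is $0$, $1$ or $2$ with probabilities $\pi/2$, $\pi/2$ and $1-\pi$. On labels $0$ and $1$ they receive signals from the corresponding structure, and $Y$ equals $Y^0/4$ or $3/4+Y^1/4$, respectively. On label $2$, $Y$ is the constant $y:=3/8+(\mathbb EY^0+\mathbb EY^1)/8$.

Then $c_0=y\in[3/8,5/8]$. Alice's first message is "low," "high" or "medium" on labels $0$, $1$, $2$ respectively, so it reveals exactly the label. Bob then says "medium." Neither expert has learned anything yet. From time $2$ onward, labels $0$ and $1$ run $P_{4\eta}$ on the original structures, with squared distances divided by $16$. ∎

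We prove the theorem from these lemmas and then give the construction.

*Proof of Theorem 3.1.* It suffices to obtain the logarithmic and polynomial terms of $B$ separately.

For the first, let Alice know $Y$, uniform on $\{1/n,\dots,n/n\}$ with $n=\lfloor\epsilon^{-1/2}/8\rfloor$, and let Bob know nothing. Alice's initial error is zero, and $b_t$ takes at most $3^t$ values. If $3^t\le n/2$, at least half of the grid is at distance at least $1/(2n)$ from all of them. Thus $\Gamma_t\ge1/(32n^2)\ge2\epsilon$.

For the second, assume $\delta>0$ and set
$$\lambda:=\epsilon+\eta,\quad x:=\delta/\epsilon,\quad K:=2^{12},\quad\gamma:=K\lambda,\quad d^2:=\min(x,1)\lambda,\quad n_*:=\lfloor10^{-4}/\gamma\rfloor.$$
Since $\epsilon$ is small, so is $\lambda$, and $n_*\asymp1/\lambda$. If $d<40\gamma$, then $x\lesssim\lambda$ and the polynomial term is $O(1)$, so we are done. Otherwise Lemma 3.2 applies with threshold $4\eta$ and any $1\le n\le n_*$.

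**Case 1: $x\le32/\lambda$.** Take $n=\min(\lceil x/K\rceil,n_*)$. Apply Lemma 3.3 to two copies of the first structure, with $\pi=\epsilon/\lambda$. Since $n-1\le x/K$, Alice's initial error is at most
$$\frac\epsilon{16}\left(n\min(x,1)+\frac{(n-1)K}4\right)\le\frac\epsilon{16}\left(2x+\frac x4\right)\le\delta.$$
We have $\Gamma_t\ge\pi\gamma/2^{11}=2\epsilon$ up to time $T_0\asymp n\sqrt{\min(x,1)/\lambda}\asymp(\sqrt x+x)/\sqrt\lambda$.

**Case 2: $x>32/\lambda$.** Take $n=n_*$, so that $T_0\asymp\lambda^{-3/2}$. Let $T=x\gamma T_0/2^{17}\ge T_0$. Apply Lemma 3.3 to the two structures of Lemma 3.2, with $\pi=\delta$. Alice's initial error is at most $\delta$, and $\Gamma_t\ge\delta\gamma T_0/(2^{16}T)=2\epsilon$ up to time $T\asymp x/\sqrt\lambda$. ∎

**Corollary 3.4.** *For small $\epsilon$, there is a structure on which $P_{\epsilon/4}$ does not reach $\epsilon$-agreement within $\Omega(\epsilon^{-3/2})$ messages. For each $\eta\ge0$, there is one on which $P_\eta$ does not reach it within $\Omega(\epsilon^{-5/4})$ messages.*

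*Proof.* For $\eta\le2\sqrt\epsilon$, take $\delta=1$ in Theorem 3.1. Otherwise, let Alice alone know $Y=\frac12\pm h$, with a uniform sign and $2\sqrt\epsilon<h<\min(\eta,\frac12)$. Every message is "medium," and $\Delta_t=h^2/4>\epsilon$ forever. ∎

### 3.2. Hiding Rare News

We now prove Lemma 3.2.

**A block.** A block consists of independent variables $I\in\{1,2,\dots\}$ and $\xi\in\{-1,0,1\}$, with
$$\mathbb P[I\ge i]=\theta^{i-1},\qquad\theta:=\frac{d-2\gamma}{d+2\gamma},\qquad\mathbb P[\xi=0]=4\gamma,\qquad\mathbb E\xi=0.$$
Note that $1-\theta\le4\gamma/d\le1/10$. Bob sees $I$. Alice's observation and the block's value $Z$ are as follows.

| $\xi$ | Alice sees | $Z$ |
|---|---|---|
| $-1$ | $I$ | $-d$ |
| $+1$ | $I+1$ | $d$ |
| $0$ | $\star$ | $1/4$ |

Thus $\mathbb E[Z\mid I]=\gamma$. The symbol $\star$ is the rare good news.

**The chain.** Take $n$ independent blocks. Bob also sees independent uniform signs $\beta_2,\dots,\beta_n$. Put $\xi_0=\beta_1=1$ and define recursively
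$$X_j:=\chi_j\,\xi_{j-1}\beta_jZ_j,\qquad W_j:=X_1+\dots+X_j,\qquad Y:=\tfrac12+W_n.$$
Here $\chi_j$ is the indicator that $\xi_k\ne0$ and $|W_k|\le1/8$ for all $1\le k\le j-2$.

If $X_j$ is the last nonzero term, then $|W_{j-2}|\le1/8$, $|X_{j-1}|\le d$ and $|X_j|\le1/4$, where absent terms count as zero. Since $d<1/30$, we have $Y\in[0,1]$. The two signals determine all the variables, so $m=Y$.

Alice can compute $f:=\frac12+\frac14\mathbf 1_{\xi_1=0}$. The terms of $Y-f=d\xi_1+\sum_{j\ge2}X_j$ are orthogonal because of the signs $\beta_j$. Her initial error is therefore at most $nd^2+(n-1)\gamma/4$.

**The conversation.** We show by induction that the protocol processes the blocks in order. While block $j$ is being processed, the earlier blocks and $\beta_1,\dots,\beta_j$ are public, the coefficient $\chi_j\xi_{j-1}\beta_j$ is nonzero, and the transcript says nothing about later blocks or signs.

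Later terms contribute to the expectations as follows. For Alice and Charlie, each $X_k$ with $k>j$ has mean zero, because of $\beta_k$. For Bob, each $X_k$ with $k>j+1$ has mean zero, because $\xi_{k-1}$ is independent of its other factors. Bob's expectation of $X_{j+1}$ is $\chi_{j+1}\beta_{j+1}\gamma$ times his expectation of $\xi_j$. It vanishes while $\xi_j$ has its prior law for him, and is always at most $\gamma$ in absolute value. In particular, $b_0$ is constant.

Subtract the public quantity $\frac12+W_{j-1}$ from all expectations. Assume the coefficient of $Z_j$ is $+1$; otherwise interchange "high" and "low." Dropping the index $j$, the conversation moves through the following states, starting at $\mathsf A_1$.

- **$\mathsf A_i$: it is public that $I\ge i$, and Alice speaks.** Charlie expects $\gamma$. If Alice sees $i$, she expects $-d$ and says "low," which makes the whole block public. If she sees a larger number, she expects $d\frac{1-\theta}{1+\theta}=2\gamma$. If she sees $\star$, she expects $1/4$. In both of these cases she says "high," leading to $\mathsf B_i$.

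- **$\mathsf B_i$: it is also public that $(I,\xi)\ne(i,-1)$, and Bob speaks.** Let $d':=\mathbb E[Z\mid\xi\ne-1]\in[d,d+2\gamma]$. The event $I=i$ has conditional probability at most $1/10$, so Charlie's expectation lies in $[\gamma,\gamma+(d+\gamma)/10]$. If $I>i$, Bob expects exactly $\gamma$. All such types send the same message, which is not "high," leading to $\mathsf A_{i+1}$. If $I=i$, Bob's expectation lies in $[d-\gamma,d+3\gamma]$. He says "high," leading to $\mathsf C_i$.

- **$\mathsf C_i$: it is public that $I=i$ and $\xi\ne-1$, and Alice speaks.** Charlie expects $d'$, while Alice expects $d$ or $1/4$. She says "high" exactly when she sees $\star$, which makes the whole block public.

A block always becomes public with Bob about to speak. If $j=n$ or $\chi_{j+1}\xi_j=0$, then $Y$ is public. Otherwise Bob's expectation differs from Charlie's by $\xi_j\beta_{j+1}\gamma$. His message reveals exactly $\beta_{j+1}$, and block $j+1$ starts in state $\mathsf A_1$. This completes the induction.

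**Disagreement.** Call time $t$ *open* if the state at time $2\lfloor t/2\rfloor$ is some $\mathsf A_i$ in one of the blocks $1,\dots,n$. Given such a state, the current block has $\xi=0$ with probability $4\gamma$. In that event, at time $t$, Alice knows $m$. In the normalization above, $m=1/4$, while Bob expects at most $d+3\gamma\le1/8$. Hence
$$\Gamma_t\ge\frac\gamma{64}\,\mathbb P[t\text{ is open}].\tag{2}$$

Let $\ell:=1/(1-\theta)\ge d/(4\gamma)$. Fix $t\le T_0$, so that $k:=\lfloor t/2\rfloor\le n\ell/20$. Each block that is processed occupies at least $I_j$ even times. So $t$ is open unless one of four events occurs.

1. Some $\xi_j$ is zero. This has probability at most $4n\gamma\le0.004$.
2. No $\xi_j$ is zero, but some $|W_j|$ exceeds $1/8$. Given that no $\xi_j$ is zero, $W_j$ is a martingale with increments bounded by $d$. Kolmogorov's inequality bounds the probability by $64nd^2\le0.064$.
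3. We have $\sum_jI_j\le n\ell/20$. Then at least half of the $I_j$ are at most $\ell/10$. Each is so with probability at most $1/10$, so Markov's inequality gives the bound $0.2$.
4. The state at time $2k$ is some $\mathsf C_i$. This requires $I=i$ in state $\mathsf A_i$ at time $2k-2$, which has probability at most $1-\theta\le0.1$.

Thus $\mathbb P[t\text{ is open}]\ge1/2$, and (2) proves part 1.

**A random delay.** For part 2, prepend a block $0$ in which $\xi_0$ is a uniform sign and $\mathbb P[I_0\ge i]=(1-1/T)^{i-1}$. Make $\beta_1$ a uniform sign seen by Bob. Keep the definitions of $\chi_j,X_j,W_j$, and set $Y:=\frac12+d\xi_0+W_n$. This still lies in $[0,1]$, and $b_0$ is still constant.

Block $0$ passes through the same states. In $\mathsf A_i$, Charlie expects $0$. Alice says "low" if she sees $i$, and her other types share one positive expectation. In $\mathsf B_i$, Charlie's expectation lies in $[0,d/10]$. Bob expects $0$ if $I_0>i$, and at least $d-\gamma$ if $I_0=i$. The message in $\mathsf C_i$ is uninformative.

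On the event $(I_0,\xi_0)=(i,-1)$, a copy of the previous chain, up to an overall sign, therefore starts at time $2i$. For $i\le T/2$ this event has probability at least $1/(4T)$. If $T_0<t\le T$, at least $T_0/4$ positive integers $i$ satisfy $0\le t-2i\le T_0$. So $t$ is open with probability at least $T_0/(32T)$, and (2) proves part 2. ∎

## 4. Matching Upper Bounds

### 4.1. Accuracy and Agreement

**Theorem 4.1.** *Under $\delta$-approximate rectangle substitutes, for every $\eta\ge0$ and $0<\epsilon\le1/2$, the protocol $P_\eta$ has $V_t\le4\eta^2+4\delta+\epsilon$ for all*
$$t\ge C\left(\log\frac1\epsilon+\sqrt{\frac{\delta}{\epsilon(\epsilon+\eta)}}\right).$$

**Proposition 4.2.** *Let $0<\epsilon\le1/2$ and $\eta^2\le\epsilon/2$. For every structure and every time $t_0$, the protocol $P_\eta$ reaches $\epsilon$-agreement by time*
$$t_0+C\left(1+\frac{V_{t_0}}{\epsilon\sqrt{\epsilon+\eta}}\right).$$

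*Proof of the upper bounds in Theorem 1.1.* For accuracy, apply Theorem 4.1 with $\epsilon/2$ in place of $\epsilon$. For agreement, Theorem 4.1 gives a time $t_0\lesssim B$ with $V_{t_0}\le3\epsilon+4\delta$. If $\delta\le\epsilon/4$, then $\Delta_{t_0}\le\epsilon$ by (1). Otherwise $V_{t_0}\le16\delta$, and Proposition 4.2 finishes the proof. ∎

Theorem 4.1 rests on two lemmas. Their proofs, and that of Proposition 4.2, are in Appendix A. The first converts substitutes into a statement about absolute deviations.

**Lemma 4.3.** *At every time, $\mathbb E_t|m-b_t|\le22\,\mathbb E_t|a_t-c_t|+4\sqrt{\delta_t}$.*

The second, whose proof uses the first, measures progress over two messages. Call an even time $t$ a *round*. A round is:

- *settled* if $v_t\le4(\eta^2+\delta_t)$;
- *slow* if it is not settled and $\eta<D_t<8\sqrt{\delta_t}$;
- *fast* otherwise.

**Lemma 4.4.** *There are a nonnegative supermartingale $\Psi_t\asymp(v_tD_t)^{1/3}$ and an absolute $\kappa\in(0,1/2)$ such that*
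$$\mathbb E_t\Psi_{t+2}\le(1-\kappa r_t)\Psi_t,$$
*where $r_t=1$ in fast rounds and $r_t=(v_t+\eta)/D_t$ in slow rounds.*

When $\delta=0$ there are no slow rounds, which explains the exponential convergence.

### 4.2. Counting Slow Rounds

*Proof of Theorem 4.1.* Let $\nu_j$ be the $j$-th slow round, or $\infty$ if there is none. Let $U_j:=\mathbb E[v_{\nu_j};\nu_j<\infty]$. By optional stopping, $U_j$ is nonincreasing. We first show that
$$U_J\le\epsilon/2\quad\text{for some}\quad J\lesssim\log\frac1\epsilon+\sqrt{\frac\delta{\epsilon(\epsilon+\eta)}}.\tag{3}$$
This is trivial if $\delta=0$, so assume $\delta>0$.

Fix $\zeta>0$, and put $\lambda:=\zeta+\eta$ and $N:=\sqrt{\delta/(\zeta\lambda)}$. Call a slow round *heavy* if $v_t\ge\zeta(1+\delta_t/\delta)$. Since $\delta_t$ is a supermartingale, rounds that are not heavy contribute at most $2\zeta$ to each $U_j$. Define
$$\tilde\Psi_t:=(\lambda/N)^{1/3}\Psi_t,\qquad L_t:=\frac{v_t\tilde\Psi_t}{v_t+\tilde\Psi_t}\le v_t,$$
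with $L_t=0$ if $v_t=0$. As a concave increasing function of two supermartingales, $L_t$ is a supermartingale.

Consider a heavy round and drop the subscript $t$. Put $w:=\lambda/v$, $y:=D/(Nv)$ and $X:=\tilde\Psi/v\asymp(wy)^{1/3}$. We have $D^2<64\delta_t\le64N^2\lambda v$, that is, $y^2\le64w$. It follows that $y\lesssim X\lesssim w/y$. Since $v\ge\zeta$,
$$Nr_t\ge\frac{N(v+\lambda)}{2D}=\frac{1+w}{2y}\gtrsim\frac1X+X\gtrsim\frac{(1+X)^2}X.$$
The partial derivative of $L$ with respect to $\tilde\Psi$ is $(1+X)^{-2}$. Bounding $L$ by its tangent plane and using Lemma 4.4, we get
$$L_t-\mathbb E_tL_{t+2}\ge\frac{\kappa r_tXv}{(1+X)^2}\gtrsim\frac vN.$$

The expected sum of $v_t$ over heavy rounds $t\ge\nu_j$ is therefore at most $CNU_j$. Averaging over $n$ consecutive slow rounds gives
$$U_{j+n}\le2\zeta+CNU_j/n.$$
So $U_j\le8\zeta$ implies $U_{j+\lceil4CN\rceil}\le4\zeta$. Starting from $U_1\le1$, apply this with $\zeta=2^i\epsilon/8$ for $i=\lceil\log_2(1/\epsilon)\rceil,\dots,0$. Each halving of $\zeta$ multiplies $N$ by at least $\sqrt2$, so the last value of $N$ dominates their sum. This proves (3).

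Among the first $n>J$ rounds, either one is settled, or at least $J$ are slow, or at least $n-J$ are fast. We bound the contribution of each event to $V_{2n}$.

Stopping at the first settled round shows that the first event contributes at most $4\eta^2+4\delta$. Stopping at $\nu_J$ shows that the second contributes at most $U_J\le\epsilon/2$.

For the third, let $F_n$ count the fast rounds among the first $n$. Then $(1-\kappa)^{-F_n}\Psi_{2n}$ is a supermartingale. Since $v_t\lesssim\Psi_t\lesssim1$, the third event contributes $O((1-\kappa)^{n-J})$. This is at most $\epsilon/2$ for some $n=J+O(\log(1/\epsilon))$. As $V_t$ is nonincreasing, the theorem follows. ∎

## 5. Connections to Markets

One can read $c_t$ as a posted price and $\eta$ as a trading fee. The three messages are then buying, selling and abstaining. Theorem 4.1 says that, with two myopic traders whose signals are rectangle substitutes, the directions of their trades suffice to bring the mean squared pricing error down to $O(\eta^2)$ at an exponential rate. Section 3 shows how a small amount of complementary information can delay this. It produces a long run of routine purchases, and a trader with rare and important news is indistinguishable from a routine buyer.

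Our lower bounds concern the protocols $P_\eta$, not arbitrary communication. We leave open whether exponential convergence persists with strategic traders, and what the corresponding rates are for KL divergence.

## A. Details Omitted From Section 4

### A.1. Absolute Deviations

*Proof of Lemma 4.3.* Condition on the transcript and drop the subscript $t$. Let $X(\sigma):=|a-c|$. For $j\ge0$, define
$$S_j:=\{\sigma':\mathbb P[X\ge X(\sigma')]>4^{-j-1}\},\qquad x_j:=\sup_{S_j}X,$$
and let $S_{-1}:=\emptyset$. These sets increase to a set of full measure, and $\mathbb P[\sigma\notin S_{j-1}]\le4^{-j}$. If $y<x_j$, then $\mathbb P[X>y]>4^{-j-1}$. Hence
$$\sum_j4^{-j}x_j=\int_0^\infty\sum_{j:\,x_j>y}4^{-j}\,dy\le\frac{16}3\,\mathbb EX.$$

Let $g_j:=\mathbb E[m\mid\tau,\sigma\in S_j]$. On the rectangle $S_j\times\mathcal T$, Alice's expectation is still $a$. This rectangle has deficit at most $\delta$, so
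$$\mathbb E[(m-g_j)^2;S_j]\le\delta+\mathbb E[X^2;S_j]\le\delta+\sum_{i\le j}4^{-i}x_i^2.$$
By Cauchy–Schwarz,
$$e_j:=\mathbb E[|m-g_j|;S_j\setminus S_{j-1}]\le2^{-j}\Big(\sqrt\delta+\sum_{i\le j}2^{-i}x_i\Big).$$
Summing gives $\sum_je_j\le2\sqrt\delta+\frac{32}3\mathbb EX$.

Given $\tau$, the variable $(m-g_j)\mathbf 1_{S_j}$ has mean zero. So for $j\ge1$,
$$\mathbb E[|g_{j-1}-g_j|;S_{j-1}]=\mathbb E\,\Big|\mathbb E\big[(m-g_j)\mathbf 1_{S_j\setminus S_{j-1}}\mid\tau\big]\Big|\le e_j.$$
Thus $\mathbb E[|m-g_j|;S_j]\le\mathbb E[|m-g_{j-1}|;S_{j-1}]+2e_j$. Since $g_j\to b$ almost surely, Fatou's lemma gives
$$\mathbb E|m-b|\le2\sum_je_j\le4\sqrt\delta+\tfrac{64}3\,\mathbb EX.\qquad∎$$

### A.2. Measuring Hidden News

A *direction* $k$ consists of an expert, called its owner, and a sign $s\in\{\pm1\}$. With $z_t$ denoting the owner's expectation, define
$$q^k_t:=\min_{x\in\mathbb R}\Big\{\mathbb E_t\big(s(z_t-x)-\eta\big)_+^2+(c_t-x)^2\Big\}.$$
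Let $e^k_t\le v_t$ be the value of the braces at $x=c_t$. The triangle inequality in $L^2$ gives $e^k_t/2\le q^k_t\le e^k_t$. Since $(\eta+y)^2\le\frac32\eta^2+3y^2$, summing over the four directions gives
$$\mathbb E_t(a_t-c_t)^2+\mathbb E_t(b_t-c_t)^2\le3\eta^2+6\sum_kq^k_t.\tag{4}$$

Also define
$$M_t:=v_t+\mathbb E_t(m-a_t)^2+\mathbb E_t(m-b_t)^2\in[v_t,3v_t].$$
Each summand is a supermartingale, and $M_t-\mathbb E_tM_{t+1}\ge\mathbb E_t(c_{t+1}-c_t)^2$.

A message from the owner is *aligned* if it is "high" and $s=1$, or "low" and $s=-1$. Any other message from the owner is a *reset*.

**Lemma A.1.** *For each direction, $M_t+q_t$ is a supermartingale. If the owner speaks at time $t$ and resets with conditional probability $p$, then:*

1. *after a reset, $q_{t+1}\le(c_{t+1}-c_t)^2$;*
2. *the quantity $u_t:=\mathbb E_t[s(c_{t+1}-c_t);\text{aligned}]=-\mathbb E_t[s(c_{t+1}-c_t);\text{reset}]$ satisfies $u_t\ge q_t+\eta(1-p)$.*

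*Proof.* Fix $x$. The function $h(y):=y^2-(s(y-x)-\eta)_+^2$ is convex, and $z_t$ is a martingale with respect to the owner's information. By Jensen's inequality,
$$\mathbb E_t(m-z_t)^2+\mathbb E_t(s(z_t-x)-\eta)_+^2=\mathbb E_tm^2-\mathbb E_th(z_t)$$
is a supermartingale. Add the other expert's error and the martingale $v_t+(c_t-x)^2=\mathbb E_t(m-x)^2$. Minimizing over $x$ yields $M_t+q_t$, and an infimum of nonnegative supermartingales is a supermartingale.

A speaker's expectation is unchanged by speaking. So part 1 follows by taking $x=c_t$ in the definition of $q_{t+1}$.

For part 2, $c_{t+1}$ is the mean of $z_t$ given the new transcript. Hence $u_t=\eta(1-p)+\mathbb E_t(s(z_t-c_t)-\eta)_+$. The last integrand lies in $[0,1]$, so its mean is at least $e_t\ge q_t$. ∎

### A.3. The Contracting Potential

*Proof of Lemma 4.4.* For fixed $x$, the processes
$$D^\pm_t(x):=\mathbb E_t|m-x|\pm\tfrac12(c_t-x)$$
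are martingales, and lie between $\frac12\mathbb E_t|m-x|$ and $\frac32\mathbb E_t|m-x|$. Define
$$\Psi_t:=\Big(v_tM_t\prod_k(M_t+q^k_t)\Big)^{1/18}\min_{x\in[0,1]}\big(D_t^+(x)D_t^-(x)\big)^{1/6}.$$
The eight exponents $\alpha_i$ sum to $2/3$, so $F(y):=\prod_iy_i^{\alpha_i}$ is concave and increasing. Hence $\Psi_t$ is a supermartingale. We have $D_t\le2\mathbb E_t|m-x|$ for all $x$, and $D^\pm_t(c_t)=D_t$. Therefore $\Psi_t\asymp(v_tD_t)^{1/3}$.

Fix an unsettled round $t$, and write $v=v_t>0$ and $D=D_t$. Fix the minimizing $x$ at time $t$. Comparison with $c_t$ gives $\mathbb E_t|m-x|\le2D$, so $D^\pm_t(x)\le3D$.

For $j\in\{t+1,t+2\}$, let $y(j)\in\mathbb R_{\ge0}^8$ list the eight factors at time $j$, with this fixed $x$, divided by their values at time $t$. Put
$$\rho:=\max_j\|y(j)-\mathbf 1\|_\infty,\qquad H(z):=\min(z^2,z),\qquad A:=\mathbb E_tH(\rho).$$

The function $1+\sum_i\alpha_i(y_i-1)-F(y)$ is convex, and it vanishes at $\mathbf 1$ together with its gradient. Its Hessian there is $\operatorname{diag}(\alpha)-\alpha\alpha^\top$, which is positive definite because $\sum\alpha_i<1$. So it grows at least quadratically near $\mathbf 1$ and, by convexity, at least linearly farther away. That is, it is $\gtrsim H(\|y-\mathbf 1\|_\infty)$.

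Now $\mathbb E_ty_i(j)\le1$ and $\mathbb E_t\Psi_{t+2}\le\Psi_t\,\mathbb E_tF(y(j))$ for both values of $j$. It follows that
$$\Psi_t-\mathbb E_t\Psi_{t+2}\gtrsim A\Psi_t.$$
It remains to prove $A\gtrsim r_t$. Since $c_j-x=D_j^+(x)-D_j^-(x)$, we have
$$|c_{j+1}-c_j|\le12D\rho\qquad(j=t,t+1).\tag{5}$$

**Step 1: $A\gtrsim\min\{1,(v+\eta)/D\}$.** The left side of (4) is at least $v-\delta_t$. As the round is unsettled, $6\sum_kq_t^k\ge v/4$. Choose a direction with $q_t\ge v/96$, and let $j\in\{t,t+1\}$ be its owner's turn.

Let $E$ be the event $\rho>10^{-4}$. Outside $E$, both $M$ and $M+q$ change by a relative amount of at most $10^{-4}$. Thus $q$ stays above $v/96-7\cdot10^{-4}v\ge v/200$ at times $t,t+1,t+2$.

A reset at time $j$ outside $E$ would give $q_{j+1}\le144\cdot10^{-8}D^2<v/200$, by Lemma A.1 and (5). So every reset lies in $E$.

On $E$ we have $1+\rho\lesssim H(\rho)$. If $\mathbb P_t[E]\ge1/2$, then $A\gtrsim1$. Otherwise, Lemma A.1 and (5) give
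$$\frac v{400}+\frac\eta2\le\mathbb E_tu_j\le12D\,\mathbb E_t[\rho;E]\lesssim DA.$$
This proves Step 1. It covers slow rounds, where $r_t\le2$, and fast rounds with $D\le176\eta$.

**Step 2: fast rounds with $D>176\eta$.** Here $D\ge8\sqrt{\delta_t}$, so Lemma 4.3 gives
$$D/2\le22\big(\mathbb E_t|a_t-c_t|+\mathbb E_t|b_t-c_t|\big).$$
The speaker at any time $j$ satisfies $\mathbb E_j|z_j-c_j|\le\eta+\mathbb E_j|c_{j+1}-c_j|$. Also, by Jensen's inequality,
$$\mathbb E_t|b_t-c_t|\le\mathbb E_t|b_{t+1}-c_{t+1}|+\mathbb E_t|c_{t+1}-c_t|.$$
Together with (5), these give $D/2\le44\eta+792D\,\mathbb E_t\rho$. Hence $\mathbb E_t\rho\gtrsim1$. Since $\mathbb E_t\rho\le\sqrt A+A$, we conclude that $A\gtrsim1$. ∎

### A.4. Agreement Without Substitutes

*Proof of Proposition 4.2.* Let $\lambda:=\epsilon+\eta\le1$ and $\phi(y):=\lambda y/(\lambda+y)$. This function is increasing, concave and $1$-Lipschitz, with $\phi(0)=0$. Fix a direction and put
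$$\Lambda_t:=\phi(q_t)+3M_t\le10v_t,\qquad h_t:=M_t-\mathbb E_tM_{t+1}.$$
Lemma A.1 gives $\mathbb E_tq_{t+1}\le q_t+h_t$, so $\Lambda_t$ is a supermartingale.

Suppose that the owner speaks at time $t$ and that $q:=q_t\ge\epsilon/100$. Let $p$ be the probability of a reset, let $\bar p:=1-p$, and let $w:=\mathbb E_t(c_{t+1}-c_t)^2\le h_t$. Since $u_t>0$, we have $0<p<1$. Use part 1 of Lemma A.1 on resets and Jensen's inequality on the aligned message:
$$\mathbb E_t\phi(q_{t+1})\le w+\bar p\,\phi\Big(\frac{q+h_t}{\bar p}\Big)\le2h_t+\bar p\,\phi(q/\bar p).$$
Therefore $\Lambda_t-\mathbb E_t\Lambda_{t+1}\ge w+g$, where
$$g:=\phi(q)-\bar p\,\phi(q/\bar p)=\frac{p\lambda q^2}{(q+\lambda)(q+\lambda\bar p)}.$$

Cauchy–Schwarz on the two events gives $w\ge u_t^2/p+u_t^2/\bar p=u_t^2/(p\bar p)$. Part 2 of Lemma A.1 and $q\ge\epsilon/100$ give $u_t\gtrsim q+\lambda\bar p$. Thus
$$wg\gtrsim\lambda q^2\,\frac{q+\lambda\bar p}{\bar p(q+\lambda)}\ge\lambda q^2,$$
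and so $w+g\gtrsim q\sqrt\lambda$. Summing over the owner's turns $t\ge t_0$ yields
$$\sum_t\mathbb E[q_t;q_t\ge\epsilon/100]\lesssim V_{t_0}/\sqrt\lambda.$$

Every other time after $t_0$ immediately follows one of these turns. For such times, use $\mathbb Eq_{t+1}\le\mathbb Eq_t+\mathbb Eh_t$ and $\sum_{t\ge t_0}\mathbb Eh_t\le3V_{t_0}$. The average of $\mathbb Eq_t$ over $t_0<t\le t_0+n$ is then at most $\epsilon/100+O(V_{t_0}/(n\sqrt\lambda))$.

Finally, (4) gives $\Delta_t\le\frac32\eta^2+3\sum_k\mathbb Eq^k_t$. The average of $\Delta_t$ over the same times is therefore at most $0.87\epsilon+O(V_{t_0}/(n\sqrt\lambda))$. This is at most $\epsilon$ for some $n\lesssim1+V_{t_0}/(\epsilon\sqrt\lambda)$. ∎
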